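# ON FUNCTIONS THAT ARE QUASI-CONVEX ON THE SMALL FACES OF THE NONNEGATIVE ORTHANT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper, we determine how much of a theorem of Cottle and Ferland [7] survives when quasi-convexity is required of only $k$ variables at a time. The simplest case of our result is the following:

> Let $\phi(x)=\frac12x^{\mathrm T}Dx+c^{\mathrm T}x$, with $D\le0$ and $c\le0$, be quasi-convex on every $k$-dimensional face of the nonnegative orthant, where $k\ge4$ is even. When $\phi$ is minimized over a polyhedron in the orthant, each Kuhn–Tucker point with nonzero gradient attains at least the fraction $(1-2/k)^2$ of the optimal value. No larger fraction is valid in all dimensions.

We find the exact fraction for each dimension $n$ and each $k$ with $3\le k<n$. For odd $k$, it depends on the proviso $c\ne0$ of Martos' conjecture, which was proved in [7]. For instance, when $k=3$ the best dimension-free fraction is $1/16$ if $c\neq0$ and zero if $c=0$.

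We also find the best dimension-free fraction for multi-affine forms of every degree with nonpositive coefficients, at Kuhn–Tucker points of nonzero value. Finally, for quadratic functions, polytopes and fixed $k$, a polynomial-time algorithm comes arbitrarily close to the *square root* of the dimension-free fraction. Under the Almost-Exponential Time Hypothesis, no such algorithm guarantees a larger constant.

We know of no earlier treatment of these questions. Similar passages from local to global conditions have been studied for semi-definite matrices [2] and metric embeddings [6]. The nearest optimization results concern diversity maximization, for metrics [3, 11], for distances satisfying a relaxed triangle inequality [9], and for distances globally of negative type [5].

Section 2 contains definitions, and section 3 lists the known results we use. The quadratic bound is proved in section 4, and section 5 gives examples showing that it is exact. Higher degrees are treated in section 6 and algorithms in section 7.

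## 2. Basic definitions

Inequalities between vectors or matrices are entrywise and allow equality. A *$k$-face* of $E^n_+$ consists of the nonnegative vectors vanishing outside a given set of $k$ coordinates. A nonnegative vector is *$m$-sparse* if it has at most $m$ positive coordinates.

A function is *quasi-convex* if its lower level sets are convex, and *quasi-concave* if its negative is quasi-convex. A point $\bar x$ of a convex set $X$ is *stationary* for $\phi$ on $X$ if

$$\nabla\phi(\bar x)(y-\bar x)\ge0\quad\text{for all }y\in X.$$

For a polyhedron, these are the Kuhn–Tucker points. The function $\phi$ is *pseudo-convex* on $E_+^n$ precisely when, for every convex $X\subseteq E^n_+$, all stationary points are global minimizers on $X$.

For $3\le k\le n$, let $Q(n,k)$ be the class of functions $\phi(x)=\frac12x^{\mathrm T}Dx+c^{\mathrm T}x$, with $D$ symmetric, $D\le0$ and $c\le0$, that are quasi-convex on every $k$-face of $E^n_+$. As in [7], $\phi$ is *proper* if $c\ne0$. We write

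$$A=-D,\qquad b=-c,\qquad q(x)=x^{\mathrm T}Ax,\qquad f(x)=-2\phi(x)=q(x)+2b^{\mathrm T}x .$$

Put $\alpha_m=1-1/m$, $s=\lfloor k/2\rfloor$ and $t=\lceil k/2\rceil$. Our constants are the two means

$$G_k=\sqrt{\alpha_s\alpha_t},\qquad M_k=\tfrac12(\alpha_s+\alpha_t).$$

Both equal $1-2/k$ for even $k$. For odd $k$, we have $G_k^2=(k-3)/(k+1)$ and $M_k=1-2k/(k^2-1)$. Throughout,

$$\rho=M_k\ \text{ if } c\ne0,\qquad \rho=G_k\ \text{ if } c=0 .$$

## 3. Known results

The first result explains the signs in the definition of $Q(n,k)$.

**Theorem** [8, 13]: A nonconvex quadratic function that is quasi-convex on $E^n_+$ has $D\le0$ and $c\le0$.

**Theorem** [7, Lemma and Theorem 1]: A proper quadratic function that is quasi-convex on $E^n_+$ is pseudo-convex there, and
$$c^{\mathrm T}v=0\quad\text{implies}\quad v^{\mathrm T}Dv\ge0. \tag{1}$$

We also use a standard fact about homogeneous functions. A form $F$ of degree $d\ge2$ with nonnegative coefficients is quasi-concave on a face if and only if $F^{1/d}$ is concave there. By the gradient inequality and Euler's identity, this is equivalent to

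$$\nabla F(x)y\ge d\,F(x)^{(d-1)/d}F(y)^{1/d}\quad\text{for all $x,y$ in the face.}\tag{2}$$

The last result is needed only for Theorem 5. The *Almost-Exponential Time Hypothesis* asserts that there is no $\gamma>0$ for which 3SAT in $N$ variables is solvable in time $O(2^{N^{1-\gamma}})$.

**Theorem** [12, special case of Theorem 1]: Assume this hypothesis and fix $\eta>0$. No polynomial-time algorithm, given a graph and an integer $K$, distinguishes graphs having a $K$-clique from graphs in which every $K$ vertices span at most $\eta\binom K2$ edges.

## 4. The bound for quadratic functions

Our aim is to recover (2) on the whole orthant, up to a constant factor. We first compare $q$ with its values at sparse vectors, by an argument in the spirit of Motzkin and Straus [14].

**Lemma 1.** Let $A\ge0$, and let $\ell,\ell'$ be linear forms with nonnegative coefficients. Suppose $q(z)\le\ell(z)\ell'(z)$ for all $m$-sparse $z$. If $p\ge m$ and $x$ is $p$-sparse, then
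$$\alpha_m\,q(x)\le\alpha_p\,\ell(x)\ell'(x).$$

*Proof.* The case $m=1$ is trivial. By a limiting argument, we may take all coefficients of $\ell,\ell'$ positive. Let $\mu_p$ be the maximum of $q/(\ell\ell')$ over nonzero $p$-sparse vectors. Since $\mu_m\le1$, it suffices to show that $\mu_{p-1}\ge\mu_p\alpha_{p-1}/\alpha_p$ for $p\ge3$.

Let $x$ attain $\mu_p$. We may assume that it has exactly $p$ positive coordinates, for otherwise $\mu_{p-1}=\mu_p$. Rescale $x$, and multiply $\ell,\ell'$ by reciprocal constants, so that $\ell(x)=\ell'(x)=1$. The first-order conditions give
$$2(Ax)_i=\mu_p(\ell_i+\ell_i')\quad\text{whenever }x_i>0 .$$
The $p$ numbers $x_i(\ell_i+\ell'_i)/2$ sum to one. Choose $i$ for which this number, $\eta$, is at most $1/p$, and put $z=x-x_ie_i$. Since $A_{ii}\ge0$,
$$q(z)\ge\mu_p(1-2\eta),\qquad \ell(z)\ell'(z)\le(1-\eta)^2 .$$
Consequently,
$$\mu_{p-1}\ge\mu_p\Big(1-\frac{\eta^2}{(1-\eta)^2}\Big)\ge\mu_p\Big(1-\frac1{(p-1)^2}\Big)=\mu_p\frac{\alpha_{p-1}}{\alpha_p}.\qquad\square$$

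Put $g=\sqrt q$. In the proper case, let $I=\{i: b_i>0\}$ and put $h(x)=q(x)/b^{\mathrm T}x$ for nonnegative $x$ supported in $I$, with $h(0)=0$. Define
$$g_m(x)=\sup\Big\{\sum_\nu g(z^\nu):\ x=\sum_\nu z^\nu,\ \text{each } z^\nu\ m\text{-sparse}\Big\},$$
where the sums are finite, and define $h_m$ likewise. These functions are finite, positively homogeneous and superadditive, hence concave.

Let $\theta(m,p)=\alpha_m/\alpha_p$ if $p>m$, and $\theta(m,p)=1$ otherwise. Note that $\theta(m,p)\ge\alpha_m$.

**Lemma 2.** For $p$-sparse $x$ in the respective domains,
$$g_m(x)^2\ge\theta(m,p)\,q(x),\qquad h_m(x)\ge\theta(m,p)\,h(x).$$

*Proof.* We may assume $p>m$ and $x\ne0$. Work in the smallest face containing $x$, of which $x$ is a relative interior point. By concavity and homogeneity, there is a linear form $\ell\ge g_m$ on this face with $\ell(x)=g_m(x)$. Its coefficients are nonnegative, and $q\le\ell^2$ at $m$-sparse vectors. Lemma 1 gives the first inequality. For the second, choose $\ell$ in the same way for $h_m$, and take $\ell'(z)=b^{\mathrm T}z$. $\square$

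Now let $\phi\in Q(n,k)$, and let $i,j$ be positive integers with $i+j=k$. An $i$-sparse vector $z$ and a $j$-sparse vector $w$ lie in a common $k$-face. If $c=0$, then (2) gives $z^{\mathrm T}Aw\ge g(z)g(w)$. Summing over decompositions of $x$ and $y$, we obtain
$$x^{\mathrm T}Ay\ge g_i(x)g_j(y)\qquad(x,y\ge0).\tag{3}$$

If $c\ne0$ and $z,w$ are nonzero and supported in $I$, apply (1) on that face to $z/b^{\mathrm T}z-w/b^{\mathrm T}w$. This gives $2z^{\mathrm T}Aw\ge h(z)\,b^{\mathrm T}w+h(w)\,b^{\mathrm T}z$. Let $x_I$ denote $x$ with its coordinates outside $I$ set to zero. Summation gives
$$2x_I^{\mathrm T}Ay_I\ge h_i(x_I)\,b^{\mathrm T}y+h_j(y_I)\,b^{\mathrm T}x\qquad(x,y\ge0).\tag{4}$$

In the proper case, the remaining rows of $A$ are multiples of $b^{\mathrm T}$. Indeed, let $l\in I$, $i\notin I$, and let $j$ be any index. On $k$ coordinates including $i,j,l$, the form $q$ is negative semi-definite on $b^\perp$ by (1). Since $e_i\in b^\perp$ and $A_{ii}\ge0$, the vector $e_i$ is $A$-orthogonal to that subspace, and in particular to $b_le_j-b_je_l$. Thus $A_{ij}=\lambda_ib_j$, where $\lambda_i=A_{il}/b_l\ge0$. Put $\lambda_i=0$ for $i\in I$. With
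$$B=\begin{bmatrix}A&b\\ b^{\mathrm T}&0\end{bmatrix},\qquad u=\begin{bmatrix}x\\ \xi\end{bmatrix},\qquad v=\begin{bmatrix}y\\ \zeta\end{bmatrix},$$
we then have
$$u^{\mathrm T}Bv=x_I^{\mathrm T}Ay_I+(\xi+\lambda^{\mathrm T}x)\,b^{\mathrm T}y+(\zeta+\lambda^{\mathrm T}y)\,b^{\mathrm T}x.\tag{5}$$

The next observation will be used again in section 6.

**Lemma 3.** Let $\Psi(x,y)$ be continuous for $x,y\ge0$, positively homogeneous of positive degree in each argument, and differentiable wherever it is negative. If $\Psi$ takes a negative value, there is a pair at which $\Psi$, and its partial derivative with respect to each positive coordinate, are negative. These properties persist when $x$ and $y$ are separately rescaled.

*Proof.* Minimize $\Psi$ over the product of two unit simplices. At a minimizer, the derivatives with respect to the positive coordinates of $x$ are equal. By Euler's identity, they have the sign of $\Psi$. The same holds for $y$. The last assertion follows from homogeneity. $\square$

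**Lemma 4.** If $\phi\in Q(n,k)$ and $k<n$, then
$$u^{\mathrm T}Bv\ge\frac{\rho}{G_n}\sqrt{(u^{\mathrm T}Bu)(v^{\mathrm T}Bv)}\quad\text{for all }u,v\ge0.\tag{6}$$

*Proof.* We begin with a numerical inequality:
$$1>\frac{\alpha_{k-p}}{\alpha_{n-p}}=\prod_{j=k}^{n-1}\Big(1-\frac1{(j-p)^2}\Big)\ge\frac{M_k^2}{G_n^2}\qquad(1\le p<t).\tag{7}$$
For $j>k$, the $j$th factor is at least $1-\lfloor j/2\rfloor^{-2}=G_j^2/G_{j+1}^2$. The factor with $j=k$ is at least $1-(s+1)^{-2}$. This exceeds $M_k^2/G_{k+1}^2$, which equals $1-1/s^2$ for even $k$ and $1-1/s^2+1/(4s^4)$ for odd $k$. Multiplying proves (7). In particular, $\kappa=\rho/G_n<1$.

Suppose (6) fails. Apply Lemma 3 to its left side minus its right side, and rescale so that $u^{\mathrm T}Bu=v^{\mathrm T}Bv=1$. Then
$$(Bv)_i<\kappa(Bu)_i\ \text{ if }u_i>0,\qquad (Bu)_i<\kappa(Bv)_i\ \text{ if }v_i>0.$$
No index satisfies both inequalities. Hence it suffices to prove (6) when $u$ and $v$ have disjoint supports.

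Let $p,r$ be the numbers of positive coordinates of $x,y$ if $c=0$, and of $x_I,y_I$ if $c\ne0$. If either is zero, so is the right side of (6). We may thus assume $1\le p\le r$ and $p+r\le n$. Note that $\alpha_p\alpha_r\le G_n^2$, since $\alpha_m$ is increasing and log-concave.

First, suppose $c=0$. By (3) and Lemma 2,
$$(x^{\mathrm T}Ay)^2\ge\theta(i,p)\,\theta(j,r)\,q(x)q(y).$$
If $p\ge t$, take $(i,j)=(s,t)$; the coefficient is $G_k^2/(\alpha_p\alpha_r)\ge\kappa^2$. If $p<t$, take $(i,j)=(p,k-p)$ and use (7).

Now suppose $c\ne0$, and rescale so that $b^{\mathrm T}x=b^{\mathrm T}y=1$. From (4) and Lemma 2 we get
$$2x_I^{\mathrm T}Ay_I\ge\beta\,q(x_I)+\beta'q(y_I),\qquad 0\le\beta,\beta'\le1,\quad\beta\beta'\ge\kappa^2,$$
as follows. If $p\ge t$, average the choices $(i,j)=(s,t)$ and $(t,s)$, which gives $\beta=M_k/\alpha_p$ and $\beta'=M_k/\alpha_r$. If $p<t$, take $(i,j)=(p,k-p)$ and use (7). By (5),
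$$2u^{\mathrm T}Bv\ge\beta\,u^{\mathrm T}Bu+\beta'\,v^{\mathrm T}Bv .$$
The inequality of the arithmetic and geometric means now gives (6). $\square$

**Theorem 1.** Let $\phi\in Q(n,k)$, where $3\le k<n$, and let $\bar x$ be stationary for $\phi$ on a convex set $X\subseteq E^n_+$. Suppose $\nabla\phi(\bar x)\ne0$, which is automatic if $\phi$ is proper. Then
$$\phi(\bar x)\le(\rho/G_n)^2\,\phi(y)\quad\text{for all }y\in X .$$

*Proof.* Put $u=(\bar x,1)$ and $v=(y,1)$. Stationarity says that $u^{\mathrm T}Bv\le f(\bar x)$. If $f(\bar x)>0$, the assertion follows from (6).

Suppose $f(\bar x)=0$. Then $\bar x^{\mathrm T}Ay=b^{\mathrm T}y=0$. In the proper case, (5) gives $f(y)=0$. If $c=0$ and $k=3$, then $\rho=0$ and there is nothing to prove.

There remains the case $c=0$, $k\ge4$. Since $A\bar x\ne0$, there are $i,j$ with $\bar x_i>0$ and $A_{ij}>0$. If $q(y)>0$, some 2-sparse $w\le y$ has $q(w)>0$, and $e_i^{\mathrm T}Aw=0$. Applying (2) to $e_i+\varepsilon e_j$ and $w$ gives
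$$\varepsilon\,e_j^{\mathrm T}Aw\ge\sqrt{2\varepsilon A_{ij}\,q(w)},$$
which is false for small $\varepsilon>0$. Hence $f(y)=0$ in this case too. $\square$

*Remark.* The sign conditions cannot be omitted. For $n>k$, the function $k\sum x_i^2-(\sum x_i)^2+\sum x_i$ is convex on every $k$-face and has a strict local minimum on $E^n_+$ at the origin. Yet it is unbounded below on $E^n_+$.

## 5. Examples showing that the bound is exact

Let $e$ denote the vector of ones. All our extremal examples rest on the following lemma.

**Lemma 5.** Let $A$ be symmetric, with zero diagonal and all other entries in $[\tau,1]$. If $\tau\ge G_k$, then $q$ is quasi-concave on every $k$-face. If $\tau\ge M_k$, so is $q(x)+2\delta e^{\mathrm T}x$ for every $\delta>0$.

*Proof.* Work in a $k$-face. Let $z,w\ge0$ have disjoint supports of sizes $i,j$, with $e^{\mathrm T}z=e^{\mathrm T}w=1$. Then
$$q(z)\le1-z^{\mathrm T}z\le\alpha_i,\qquad q(w)\le\alpha_j,\qquad z^{\mathrm T}Aw\ge\tau .$$
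Since $i+j\le k$, we have $\alpha_i\alpha_j\le G_k^2$ and $\alpha_i+\alpha_j\le2M_k$.

If $\tau\ge G_k$, then (2) holds for $q$ at all pairs with disjoint supports. The reduction in the proof of Lemma 4 is also valid for $\kappa=1$, so (2) holds throughout the face.

If $\tau\ge M_k$, then $q(z-w)\le0$, so $q$ is negative semi-definite on $e^\perp$ in these $k$ coordinates. Hence $q$ is concave on the unit simplex of the face, and its homogeneous extension $q(x)/e^{\mathrm T}x$ is concave on the face. Thus
$$q(x)+2\delta e^{\mathrm T}x=(e^{\mathrm T}x)\big(q(x)/e^{\mathrm T}x+2\delta\big)$$
is a product of two nonnegative concave functions. Such a product has a concave square root and is therefore quasi-concave. $\square$

**Theorem 2.** Let $3\le k<n$. In each of the cases $c=0$ and $c\ne0$, the constant in Theorem 1 is the largest possible. This remains so if $X$ is required to be a segment and $\bar x$ a strict local minimizer.

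*Proof.* Divide the coordinates into blocks of sizes $p=\lfloor n/2\rfloor$ and $r=\lceil n/2\rceil$. Let $A$ have zero diagonal, entries $1$ within each block, and entries $\rho$ between the blocks. Let $z,w$ be the uniform probability vectors on the two blocks. Then
$$q(z)=\alpha_p,\qquad q(w)=\alpha_r,\qquad z^{\mathrm T}Aw=\rho .$$
Given $\kappa>(\rho/G_n)^2=\rho^2/(\alpha_p\alpha_r)$, we can choose $\sigma>0$ with $\sigma\rho<\alpha_p<\kappa\sigma^2\alpha_r$. Put $y=\sigma w$. For $b=0$, these inequalities say that
$$\nabla f(z)(y-z)<0,\qquad 0<f(z)<\kappa f(y).$$
They persist for $b=\delta e$ with $\delta>0$ small. By Lemma 5, $\phi\in Q(n,k)$ in the respective cases. The point $z$ is a strict local minimizer on the segment $[z,y]$, its gradient is nonzero, and $\phi(z)>\kappa\phi(y)$. $\square$

**Corollary.** For each $n\ge4$, there is a proper quadratic function with $D\le0$ and $c<0$ that is pseudo-convex on every $(n-1)$-face of $E_+^n$ but not on $E_+^n$.

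## 6. Multi-affine forms

A form is *multi-affine* if it has degree at most one in each variable. For $0<\tau\le1$, say that a form $F$ of degree $d\ge2$ with nonnegative coefficients has *property $P(\tau)$* if
$$\nabla F(x)y\ge d\,\tau^{d-1}F(x)^{(d-1)/d}F(y)^{1/d}\quad\text{for all }x,y\ge0 .$$
By (2), $P(1)$ is quasi-concavity. For $\tau=1$, the next lemma is a version of the local-to-global principle for log-concave polynomials in [1, 4], which is related to Oppenheim's descent of spectral gaps [15]. The point here is that every $\tau$ passes unchanged from one degree to the next.

**Lemma 6.** Let $F$ be a form of degree $d\ge3$ with nonnegative coefficients. Suppose that each $\partial F/\partial x_i$ has property $P(\tau)$, and that for $x,y\ge0$,
$$F(x)>0\ \text{ and }\ F(y)>0\quad\text{imply}\quad\nabla F(x)y>0.\tag{8}$$
Then $F$ has property $P(\tau)$.

*Proof.* Put $\kappa=\tau^{d-1}$ and suppose that
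$$\Psi(x,y)=\tfrac1d\nabla F(x)y-\kappa F(x)^{(d-1)/d}F(y)^{1/d}$$
takes a negative value. Choose $x,y$ by Lemma 3, scaled so that $F(x)=F(y)=1$. Write $F_i=\frac1d\,\partial F/\partial x_i$ and
$$U_i=F_i(x),\qquad V_i=F_i(y),\qquad U_i'=\frac{\nabla F_i(x)y}{d-1},\qquad V_i'=\frac{\nabla F_i(y)x}{d-1}.$$
Euler's identity gives
$$\mu:=\tfrac1d\nabla F(x)y=\sum y_iU_i=\sum x_iU_i',\qquad \mu':=\tfrac1d\nabla F(y)x=\sum x_iV_i=\sum y_iV_i'.$$
We have $\partial\Psi/\partial x_i=(d-1)(U_i'-\kappa U_i)$ and $\partial\Psi/\partial y_i=U_i-\kappa V_i$. Therefore
$$U_i'<\kappa U_i\ \text{ if }x_i>0,\qquad U_i<\kappa V_i\ \text{ if }y_i>0.\tag{9}$$
Property $P(\tau)$ for $F_i$, applied to $(x,y)$ and to $(y,x)$, reads
$$(U_i')^{d-1}\ge(\kappa U_i)^{d-2}V_i,\qquad (V_i')^{d-1}\ge(\kappa V_i)^{d-2}U_i.\tag{10}$$

If $x_i>0$, the first inequalities in (9) and (10) give $V_i\le U_i'$, strictly when $U_i'>0$. Since $\mu>0$ by (8), summation with weights $x_i$ gives $\mu'<\mu$. If $y_i>0$, the second inequalities give $V_i'\ge U_i$. Summation with weights $y_i$ gives $\mu'\ge\mu$, a contradiction. $\square$

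**Theorem 3.** Let $d\ge2$ and $n\ge k\ge2d$. Let $\phi$ be a multi-affine form of degree $d$ with nonpositive coefficients that is quasi-convex on every $k$-face of $E_+^n$. If $\bar x$ is stationary on a convex set $X\subseteq E^n_+$ and $\phi(\bar x)\ne0$, then
$$\phi(\bar x)\le(G_{k-d+2})^{d(d-1)}\,\phi(y)\quad\text{for all }y\in X.$$
No larger constant is valid for all $n$. For $k<2d$, no positive constant is valid for all $n$.

*Proof.* Put $F=-\phi$ and $\tau=G_{k-d+2}$. We show by induction on $d$ that $F$ has property $P(\tau)$. For $d=2$, this follows from (3) and Lemma 2 with $(i,j)=(s,t)$.

Let $d\ge3$. Since $F$ is multi-affine,
$$\frac{\partial F}{\partial x_i}(x)=\lim_{\sigma\to\infty}\frac{F(x+\sigma e_i)}{\sigma}.$$
This derivative is therefore quasi-concave on every $(k-1)$-face. Lowering both $k$ and $d$ by one leaves $\tau$ unchanged, so the derivative has property $P(\tau)$.

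To verify (8), choose $d$-sparse vectors $z\le x$ and $w\le y$ with $F(z),F(w)>0$. They lie in a common $k$-face, so $\nabla F(x)y\ge\nabla F(z)w>0$ by (2). Lemma 6 completes the induction.

Stationarity gives $\nabla F(\bar x)y\le dF(\bar x)$. Together with $P(\tau)$, this yields $F(\bar x)\ge\tau^{d(d-1)}F(y)$, as asserted.

For exactness, take two blocks of $N$ variables each. Let $j(S)$ be the number of elements of $S$ in the second block, and put
$$F(x)=\sum_{|S|=d}\tau^{\,j(S)(d-j(S))}\prod_{i\in S}x_i .$$
Restrict $F$ to a $k$-face and differentiate with respect to $d-2$ distinct variables of that face. The result is a quadratic form in the other $k-d+2$ variables. Since $j(d-j)$ has second difference $-2$, rescaling the two blocks turns its off-diagonal entries into $1$ within blocks and $\tau$ between them. By Lemma 5, it has property $P(1)$.

In the restricted form and in each of its nonzero derivatives, all multi-affine monomials of the appropriate degree in the remaining variables have positive coefficients. Hence (8) holds for each of them. Repeated use of Lemma 6 with parameter $1$ shows that $F$ is quasi-concave on the face.

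Let $z,w$ be the uniform probability vectors on the blocks. As $N\to\infty$,
$$F(z)=F(w)\to\frac1{d!},\qquad\nabla F(z)w\to\frac{d\,\tau^{d-1}}{d!}.$$
Fix $0<\sigma<\tau^{-(d-1)}$. For large $N$, we have $\nabla F(z)(\sigma w-z)<0$, so $z$ is a strict local minimizer of $-F$ on $[z,\sigma w]$. The ratio $F(z)/F(\sigma w)=\sigma^{-d}$ can be made arbitrarily close to $\tau^{d(d-1)}$.

Finally, let $k<2d$ and $F=x_1\cdots x_d+x_{d+1}\cdots x_{2d}$. On each $k$-face, $F$ is a monomial or zero, hence quasi-concave. The point $(e,0)$ is a strict local minimizer of $-F$ on the segment to $(0,\sigma e)$ for every $\sigma>0$, and the ratio of the values is $\sigma^{-d}$. $\square$

For example, the exact fraction for multi-affine cubic forms and $k=6$ is $1/27$.

*Remark.* Multi-affinity was used in the bound only to pass to derivatives. The same bound therefore holds whenever the restrictions of $-\phi$ to all $k$-faces are Lorentzian in the sense of [4]. Such forms are quasi-concave, and their class is closed under differentiation and under setting a variable to zero.

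## 7. Polynomial-time guarantees

We return to quadratic functions, with rational data and fixed $k\ge3$. The feasible set $X\subseteq E_+^n$ is now a nonempty polytope given by linear inequalities. An algorithm *guarantees the fraction* $\kappa$ if it always returns $x\in X$ with $\phi(x)\le\kappa\min_X\phi$.

Since $G_n\to1$, the dimension-free fraction for Kuhn–Tucker points is $\rho^2$. One can do better by minimizing a nearby quasi-convex function. For $k=3,4$, the construction is a continuous relative of the use of matchings in [11].

**Theorem 4.** For every $\phi\in Q(n,k)$, there is a quasi-convex function $\psi$ on $E^n_+$ with $\phi\le\psi\le\rho\phi$. For fixed $k$ and $\varepsilon>0$, a polynomial-time algorithm guarantees the fraction $\rho-\varepsilon$ on these classes.

*Proof.* Define
$$\Phi(x)=\begin{cases}g_s(x)\,g_t(x)&\text{if }c=0,\\[2pt] (b^{\mathrm T}x)\big(\tfrac12h_s(x_I)+\tfrac12h_t(x_I)+2+2\lambda^{\mathrm T}x\big)&\text{if }c\ne0.\end{cases}$$
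Taking $y=x$ in (3), or in (4) and (5), gives $\Phi\le f$. Lemma 2 gives $\Phi\ge\rho f$. Since $\Phi$ is a product of two nonnegative concave functions, $\psi=-\Phi/2$ has the required properties.

On a face of dimension at most $t$, the relevant function $g$ or $h$ is concave, by (2) or (1), and homogeneous. Pieces lying in the same face can thus be merged in the definition of $g_m$ or $h_m$ for $m\le t$. Introduce one vector for each such face as a variable, separately for $m=s$ and $m=t$.

Maximizing $\sqrt\Phi$ on $X$ then becomes the maximization of an explicit concave function over a rational polytope in $O(n^t)$ variables. The ellipsoid method [10], applied in the affine hull of this polytope, gives a feasible point with additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. The corresponding $x\in X$ satisfies
$$\sqrt{f(x)}\ge\sqrt{\rho\max\nolimits_Xf}-\delta .$$

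If $\max_Xf>0$, some monomial of $f$ is positive at the midpoint of two vertices of $X$. Hence $\max_Xf\ge2^{-L}$, where $L$ is polynomial in the input length. Taking $\delta\le\varepsilon2^{-L-1}$ gives the result. $\square$

The matching lower bound uses the two-valued encoding of a graph familiar from diversity maximization [3, 9]. Lemma 5 determines how far apart the two values may be.

**Theorem 5.** Assume the Almost-Exponential Time Hypothesis. Fix $k\ge3$, $\varepsilon>0$, and either of the cases $c=0$, $c\ne0$. No polynomial-time algorithm guarantees the fraction $\rho+\varepsilon$ on the classes $Q(n,k)$ in that case.

*Proof.* We may assume $\rho+\varepsilon\le1$. Choose rational numbers $\tau\ge\rho$ and $\eta,\delta>0$ with $\tau+4\eta+2\delta\le\rho+\varepsilon/2$.

Let a graph with adjacency matrix $\Gamma$ and an integer $K$ be given. We may assume $K>\max(k,2/\varepsilon)$, since smaller $K$ can be handled by enumeration. Let $A$ have zero diagonal, entries $1$ on the edges, and entries $\tau$ elsewhere. Take $b=0$ or $b=\delta e$, according to the case. By Lemma 5, $\phi\in Q(n,k)$. Put
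$$X=\{x:\ e^{\mathrm T}x=1,\ 0\le x\le e/K\}.$$
The vertices of $X$ are the vectors $e_S/K$, where $e_S$ is the indicator of a $K$-element set $S$.

If the graph has a $K$-clique, then $\max_Xf\ge1-1/K$. An algorithm with the stated guarantee would return a value greater than $\rho+\varepsilon/2$.

Suppose instead that every $K$ vertices span at most $\eta\binom K2$ edges. By averaging, every larger vertex set also has edge density at most $\eta$. For $K$-element sets $S,T$, it follows that
$$e_S^{\mathrm T}\Gamma e_T\le\eta\,|S\cup T|^2\le4\eta K^2 .$$
By bilinearity, $x^{\mathrm T}\Gamma x\le4\eta$ on $X$, and so
$$\max\nolimits_Xf\le\tau+4\eta+2\delta\le\rho+\varepsilon/2.$$
The algorithm would distinguish the two kinds of graph, contrary to the theorem quoted from [12]. $\square$
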